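# A Short Clipping Proof of the VACUCB Regret Bound for Dynamic Probabilistic Maximum Coverage with Triggered Arms

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Probabilistic Maximum Coverage bandit with general feedback (PMC-G), a learner repeatedly picks at most $K$ nodes to cover a target set $V$ without knowing the coverage probabilities. Dai et al. bound the regret of their variance-adaptive algorithm VACUCB by a quantity with leading term $\sum_i |V|\log K\log T/\Delta_i^{\min}$. We give a shorter proof, built from the classical Bernstein inequality, one telescoping product, and one integral. The idea is to clip each arm's over-estimation at a level proportional to its mean plus $1/K$. This replaces the mixed-norm smoothness bound, the two-event regret decomposition, and both piecewise regret allocations of the earlier analysis. It also gives a stronger result for the unchanged algorithm: the factor $\log K$ disappears from the leading term.**

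***Index Terms*—Probabilistic maximum coverage, combinatorial bandit, triggered arms, regret analysis, clipping**

## I. Introduction

Choosing mirror servers, recruiting sensing participants, and assigning wireless channels share one structure. A few unreliable resources are selected, and a target is served if at least one of its resources works. When the success probabilities must be learned from partial observations, this is the PMC-G bandit of Dai, Liu, Zuo, Xie, Joe-Wong, and Lui [1].

### A. The VACUCB Guarantee and Its Existing Proof

The main theorem of [1], its Theorem 1, bounds the regret of VACUCB over $T$ rounds by

$$O\left(\sum_{i\in[m]}\left(\frac{|V|\log K}{\Delta_i^{\min}}+\log\frac{K}{\Delta_i^{\min}}\right)\log T\right),\tag{1}$$

where $m$ is the number of base arms and $\Delta_i^{\min}$ is the gap of arm $i$.

The simplest earlier route to (1) that we know was developed in [2], [3] and is followed in [1]. It splits each estimation error into two parts and bounds their effect on the reward by an $\ell_2$ norm and an $\ell_1$ norm. It then divides the rounds according to which norm dominates. In each class, the regret is charged to the arms through a separate piecewise function.

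That route lets every arm absorb an equal share of the gap. However, an arm with a larger mean has a larger error bound, and the means that matter for one target have a weighted sum of at most one. Sharing out the gap in proportion to the means therefore fits the errors better, and the whole argument can stay linear.

### B. Our Contributions

**(1) Simpler Proof:** We derive (1) from three short lemmas. The only result we quote is Bernstein's inequality for Bernoulli variables. One argument covers time-varying action sets and all three feedback models of [1].

**(2) Sharper Bound:** The proof gives $O\big(\sum_i(|V|/\Delta_i^{\min}+\log K)\log T\big)$, with explicit constants. The same lemmas remove $\sqrt{\log K}$ from the leading term of the distribution-independent bound in [1].

Clipping is an established technique, and Section VI credits the ideas we use. The second algorithm of [1], ABCUCB, is not studied here.

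## II. System Model

We write the model of [1] in a notation that fits all of its applications. There are $m$ base arms, with outcome vectors $\boldsymbol X_t\in\{0,1\}^m$ drawn i.i.d. from a distribution $D$ with unknown mean $\boldsymbol\mu$.

An action $S$ gives each target $v\in V$ an ordered list $S_v$ of at most $K$ distinct arms. Lists of different targets are disjoint. We write $j\prec i$ if $j$ precedes $i$ in the same list. At a parameter vector $\boldsymbol z\in[0,1]^m$, the expected reward is

$$r(S;\boldsymbol z)=\sum_{v\in V}w_v(\boldsymbol z)\,c_v(\boldsymbol z),\qquad c_v(\boldsymbol z)=1-\prod_{i\in S_v}(1-z_i).\tag{2}$$

The weight $w_v(\boldsymbol z)$ is either a known constant in $[0,1]$ or the coordinate $z_v$ of a *target arm* $v$, which belongs to no list. Outcomes of list arms are independent of each other and of the target arms. Target arms may be correlated among themselves.

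The function $r(S;\cdot)$ is nondecreasing and takes values in $[0,|V|]$. Changing one coordinate changes it by at most $1$, since each arm enters at most one summand.

In round $t$, the learner picks $S_t$ from a finite set $\mathcal S_t$, where the sequence $(\mathcal S_t)$ is arbitrary. It then sees the outcomes of a random set $\tau_t\sim D_{\rm obs}(S_t,\boldsymbol X_t)$. Let $p_i^{D,S}$ be the probability that arm $i$ is observed under action $S$.

**Triggered Arms:** Define

$$q_i^S(\boldsymbol z)=\begin{cases}\prod_{j\prec i}(1-z_j),&\text{if $i$ is in a list of $S$},\\ c_v(\boldsymbol z),&\text{if $i$ is the target arm $v$},\\ 0,&\text{otherwise}.\end{cases}\tag{3}$$

This is the probability of reading arm $i$ if each list is read up to its first success, and the target arm is read after a success. We use two facts about the feedback.

- **(F1)** Given the past and $S_t$, the event $\{i\in\tau_t\}$ is independent of $X_{t,i}$.
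- **(F2)** $p_i^{D,S}\ge q_i^S(\boldsymbol\mu)$ for all $i$ and $S$.

The proof in [1] treats semi-bandit, probabilistic, and cascading feedback. Section V checks that all three satisfy (F1) and (F2).

The learner has an oracle that, given $\boldsymbol z$, returns $S\in\mathcal S_t$ with $r(S;\boldsymbol z)\ge\alpha\max_{S'\in\mathcal S_t}r(S';\boldsymbol z)$. Here $\alpha\in(0,1]$, and [1] takes $\alpha=1-1/e$. With $S_t^*$ maximizing $r(\cdot\,;\boldsymbol\mu)$ over $\mathcal S_t$, the regret is

$$Reg(T)=\mathbb E\left[\sum_{t=1}^T\big(\alpha\, r(S_t^*;\boldsymbol\mu)-r(S_t;\boldsymbol\mu)\big)\right].$$

## III. Algorithm Design

We analyze VACUCB [1, Algorithm 1] with its original constants. Let $T_{t-1,i}$ count the observations of arm $i$ before round $t$, and let $\hat\mu_{t-1,i}$ be their mean. Since outcomes are binary, their empirical variance is $\hat V_{t-1,i}=\hat\mu_{t-1,i}(1-\hat\mu_{t-1,i})$. Logarithms are natural.

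**Algorithm 1** (VACUCB [1]). In each round $t=1,\dots,T$:

1. Set $\bar\mu_{t,i}=1$ if $T_{t-1,i}=0$. Otherwise set $\bar\mu_{t,i}=\min\{\hat\mu_{t-1,i}+\rho_{t,i},1\}$, where
$$\rho_{t,i}=\sqrt{\frac{6\hat V_{t-1,i}\log t}{T_{t-1,i}}}+\frac{9\log t}{T_{t-1,i}}.$$
2. Play the action $S_t\in\mathcal S_t$ that the oracle returns for $\bar{\boldsymbol\mu}_t$.
3. Update the statistics of the arms in $\tau_t$.

## IV. Performance Analysis

This section states the bound and derives it from three lemmas. The lemmas are proved in Appendices A–C.

### A. Analysis Preliminaries

Write $x^+=\max\{x,0\}$.

**Definition 1** (Suboptimality Gap [1]). *For $S\in\mathcal S_t$, let $\Delta_{t,S}=(\alpha r(S_t^*;\boldsymbol\mu)-r(S;\boldsymbol\mu))^+$. Let $\Delta_i^{\min}$ be the least positive $\Delta_{t,S}$ over $t\le T$ and $S\in\mathcal S_t$ with $p_i^{D,S}>0$, or $\infty$ if there is none. Put $I=\{i:\Delta_i^{\min}<\infty\}$, and let $\Delta_{\max}$ be the largest $\Delta_{t,S}$.*

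**Definition 2** (Nice Arm). *Arm $i$ is nice in round $t$ if*

$$\bar\mu_{t,i}\ge\mu_i\quad\text{and}\quad T_{t-1,i}\,(\bar\mu_{t,i}-\mu_i)^2\le54\,\bar\mu_{t,i}\log t.\tag{4}$$

*Its over-estimation is $d_{t,i}=\bar\mu_{t,i}-\mu_i$ if it is nice, and $d_{t,i}=0$ otherwise. Let $B_t$ be the number of arms that are not nice in round $t$.*

**Definition 3** (Clipping Level). *For $\varepsilon>0$, let $\theta_i(\varepsilon)=\varepsilon(\mu_i+1/K)$.*

### B. Performance Guarantee of VACUCB

#### 1) Main Result

**Theorem 1.** *Consider a PMC-G instance with semi-bandit, probabilistic, or cascading feedback, or any other feedback satisfying (F1) and (F2). For every $T\ge2$, VACUCB has*

$$Reg(T)\le108\sum_{i\in I}\left(\frac{16|V|}{\Delta_i^{\min}}+\log K\right)\log T+4m.\tag{5}$$

#### 2) Proof Analysis

The first lemma says that arms are almost always nice.

**Lemma 1** (Concentration). *$\sum_{t=1}^T\mathbb E[B_t]\le m$.*

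The second says that all errors below the clipping levels together cost at most $4|V|\varepsilon$.

**Lemma 2** (Clipped Reward Sensitivity). *For every action $S$, every $\varepsilon>0$, and every $\boldsymbol d\ge\boldsymbol0$ with $\boldsymbol\mu+\boldsymbol d\in[0,1]^m$,*

$$r(S;\boldsymbol\mu+\boldsymbol d)-r(S;\boldsymbol\mu)\le4|V|\varepsilon+\sum_{i\in[m]}p_i^{D,S}\big(d_i-\theta_i(\varepsilon)\big)^+.$$

The third bounds the total error that one arm can accumulate above its level.

**Lemma 3** (Arm Budget). *For every arm $i$, every $\varepsilon>0$, and $T\ge2$, on every sample path,*

$$\sum_{t\le T:\ i\in\tau_t}\big(d_{t,i}-\theta_i(\varepsilon)\big)^+\le54\left(\frac2\varepsilon+\log K\right)\log T.$$

*Proof of Theorem 1.* Write $\Delta_t=\Delta_{t,S_t}$. The vectors $\boldsymbol\mu+\boldsymbol d_t$ and $\bar{\boldsymbol\mu}_t$ differ in at most $B_t$ coordinates. By monotonicity and the oracle guarantee,

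$$\alpha r(S_t^*;\boldsymbol\mu)\le\alpha r(S_t^*;\boldsymbol\mu+\boldsymbol d_t)\le r(S_t;\bar{\boldsymbol\mu}_t)+B_t\le r(S_t;\boldsymbol\mu+\boldsymbol d_t)+2B_t.$$

Lemma 2 now gives, for every $\varepsilon>0$,

$$\Delta_t\le4|V|\varepsilon+\sum_{i\in[m]}p_i^{D,S_t}\big(d_{t,i}-\theta_i(\varepsilon)\big)^++2B_t.\tag{6}$$

For $i\in I$, put $\varepsilon_i=\Delta_i^{\min}/(8|V|)$. If $\Delta_t>0$, take $\varepsilon=\Delta_t/(8|V|)$, which makes the first term of (6) equal to $\Delta_t/2$. Every arm with $p_i^{D,S_t}>0$ then lies in $I$ and has $\varepsilon_i\le\varepsilon$. Hence

$$\Delta_t\le2\sum_{i\in I}p_i^{D,S_t}\big(d_{t,i}-\theta_i(\varepsilon_i)\big)^++4B_t,\tag{7}$$

and this also holds when $\Delta_t=0$.

Given the past and $S_t$, the number $d_{t,i}$ is fixed and $\{i\in\tau_t\}$ has probability $p_i^{D,S_t}$. Summing (7) over $t$ and taking expectations therefore yields

$$Reg(T)\le2\sum_{i\in I}\mathbb E\left[\sum_{t\le T:\ i\in\tau_t}\big(d_{t,i}-\theta_i(\varepsilon_i)\big)^+\right]+4\sum_{t=1}^T\mathbb E[B_t].$$

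Lemmas 3 and 1 give (5). ∎

#### 3) Discussions

**Recovering (1).** For $i\in I$ we have $\Delta_i^{\min}\le|V|$. So for $K\ge2$, each summand in (5) is at most $25|V|\log K/\Delta_i^{\min}$, and the first term of (1) already suffices. For $K=1$, the $\log K$ in (1) must be read as a positive constant, and the same conclusion holds.

The term $4m$ is absorbed by the sum when all gaps are finite. In general it may be replaced by $m\min\{4,\Delta_{\max}\}$, because (7) also holds with $\Delta_{\max}B_t$ in place of $4B_t$. This is no larger than the term $\frac{2\pi^2}{3}m\Delta_{\max}$ of [1, Lemma 1], which the notation in (1) suppresses. Thus (5) implies (1) in full.

**Dependence on $K$.** The factor $\log K$ no longer multiplies $1/\Delta_i^{\min}$. For a complete bipartite graph with candidate set $L$, the leading term is $O(|L||V|^2\log T/\min_i\Delta_i^{\min})$. This is the order of the lower bound in [5] with which [1] compares its result.

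**What is removed.** Table I compares the two proofs.

TABLE I: Ingredients of the two analyses.

| Step | Analysis in [1] | This article |
|---|---|---|
| Concentration | Empirical Bernstein bound and a second bound for the variance | Classical Bernstein bound |
| Reward sensitivity | Mixed $\ell_2/\ell_1$ bound, derived per feedback model | One linear bound |
| Split of rounds by dominant error | Two events | None |
| Summation over time | Two allocation functions, with four and three pieces | One integral |

## V. Applications for PMC-G

We check the feedback conditions for the three applications of [1]. In each, whether arm $i$ is observed is determined by the action and the outcomes of list arms other than $i$. This gives (F1), so only (F2) remains.

### A. Mobile Crowdsensing

On a bipartite graph $(L,V,E)$, an action is a set $S\subseteq L$ with $|S|\le K$. The list $S_v$ holds the edges $(u,v)\in E$ with $u\in S$, in any order, and the weights are known. Semi-bandit feedback reveals every listed edge, so $p_i^{D,S}=1\ge q_i^S(\boldsymbol\mu)$ for these arms.

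### B. Online Content Delivery

Lists and edge observations are as above, and each user $v$ also has a target arm. Probabilistic feedback reveals this arm exactly when $v$ is covered. Hence $p_v^{D,S}=c_v(\boldsymbol\mu)=q_v^S(\boldsymbol\mu)$.

### C. Dynamic Channel Allocation

An action distributes at most $K$ channels into disjoint ordered lists, and all weights are $1$. Cascading feedback reveals a listed channel exactly when its predecessors all fail. Hence $p_i^{D,S}=q_i^S(\boldsymbol\mu)$.

## VI. Related Work

Confidence bounds based on the empirical variance go back to Audibert, Munos, and Szepesvári [6]. Merlis and Mannor applied them to PMC with semi-bandit feedback, with a factor $\log^2K$ in the leading term, and proved lower bounds [4], [5]. Liu et al. extended the method to triggered arms and reduced the factor to $\log K$ [2], [3]. These works and [1] are the closest to ours. The theorems of [2]–[4] cover general smooth rewards, whereas our Lemma 2 uses the coverage form (2).

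Several of our steps are standard in combinatorial bandits. Absorbing small errors into half of the gap is the reverse amortization of Wang and Chen [7]. Exchanging $p_i^{D,S_t}$ for the indicator of $i\in\tau_t$ is the triggering probability equivalence of [3]. Telescoping a product is familiar from cascading bandits [8]. All three are also used in [1].

Clipping optimistic errors and then integrating them comes from the analysis of tabular Markov decision processes by Simchowitz and Jamieson [9], which Dann et al. [10] extended to general thresholds. Chen et al. [11] use a threshold built from a variance share and a uniform share, the closest precedent we know for $\theta_i$. In their gap-free analysis of cascading bandits, Vial et al. [12] bound variances by means, use a cutoff proportional to a mean, and identify $1/K$ as the critical scale. Our contribution is to show that the arm-wise level $\varepsilon(\mu_i+1/K)$ reduces the gap-dependent PMC-G analysis to Lemmas 2 and 3, and improves its conclusion.

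## VII. Conclusion

The regret guarantee of VACUCB follows from clipping each over-estimation at $\varepsilon(\mu_i+1/K)$. The coverage structure makes the part below this level cheap, and Bernstein's inequality makes the part above it summable. The resulting bound has no dependence on $K$ in its leading term. Whether an equally short argument covers all the rewards of [2] is left open.

## Appendix

Parts A–C complete the proof of Theorem 1. Parts D and E are extensions that the proof does not need.

### A. Proof of Lemma 1

**Fact** (Bernstein's Inequality [13, Ch. 2]). *Let $\hat\mu$ be the mean of $n$ i.i.d. Bernoulli$(\mu)$ variables, and let $\sigma^2=\mu(1-\mu)$. For every $s>0$,*

$$\Pr\big[|\hat\mu-\mu|\ge s\big]\le2\exp\left(-\frac{ns^2}{2\sigma^2+2s/3}\right).$$

Fix an arm and drop its index. By (F1), its successive observations, continued by fresh draws after round $T$, are i.i.d. Bernoulli$(\mu)$. An arm that has not yet been observed is nice. So fix $t\ge2$ and $1\le n\le t-1$. Let $\hat\mu,\hat V,\rho,\bar\mu$ be the round-$t$ quantities computed from the first $n$ observations. Put $x=(\log t)/n$ and $\delta=|\hat\mu-\mu|$.

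Apply the Fact with $s$ the positive root of $s^2=6x\sigma^2+2xs$. With probability at least $1-2t^{-3}$ we have $\delta<s$, and hence

$$\delta^2\le6x\sigma^2+2x\delta.\tag{8}$$

We show that (8) implies both parts of (4).

The map $u\mapsto u(1-u)$ is $1$-Lipschitz on $[0,1]$, so $\sigma^2\le\hat V+\delta$. Then (8) gives $\delta^2\le6x\hat V+8x\delta$, and so $\delta\le\sqrt{6x\hat V}+8x\le\rho$. Thus $d:=\bar\mu-\mu$ satisfies $0\le d\le2\rho$.

If $\bar\mu\le54x$, then $d^2\le\bar\mu^2\le54x\bar\mu$. Otherwise $18x\le\sqrt{6x\bar\mu}$, and $\hat V\le\hat\mu\le\bar\mu$ gives

$$d\le2\sqrt{6x\bar\mu}+18x\le3\sqrt{6x\bar\mu}.$$

In both cases $nd^2\le54\bar\mu\log t$.

By a union bound over $n$, the arm fails to be nice in round $t$ with probability at most $2(t-1)/t^3\le2/(t(t+1))$. These bounds sum to $1$ over $t\ge2$. Summing over the $m$ arms proves the lemma. ∎

### B. Proof of Lemma 2

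Let $\boldsymbol z\le\boldsymbol z'$ lie in $[0,1]^m$, and write $q_i=q_i^S(\boldsymbol z)$. Telescoping along the list of $v$ gives

$$c_v(\boldsymbol z')-c_v(\boldsymbol z)=\sum_{i\in S_v}q_i(z_i'-z_i)\prod_{j\succ i}(1-z_j')\le\sum_{i\in S_v}q_i(z'_i-z_i).$$

From $\boldsymbol z$ to $\boldsymbol z'$, the summand of $v$ in (2) increases by

$$w_v(\boldsymbol z')\big(c_v(\boldsymbol z')-c_v(\boldsymbol z)\big)+c_v(\boldsymbol z)\big(w_v(\boldsymbol z')-w_v(\boldsymbol z)\big).$$

Here $w_v(\boldsymbol z')\le1$. The second term equals $q_v(z_v'-z_v)$ for a target arm and $0$ for a known weight. Therefore

$$r(S;\boldsymbol z')-r(S;\boldsymbol z)\le\sum_iq_i(z_i'-z_i).\tag{9}$$

Each list satisfies $\sum_{i\in S_v}q_iz_i=c_v(\boldsymbol z)\le1$ and $\sum_{i\in S_v}q_i/K\le1$. Each target arm satisfies $q_v(z_v+1/K)\le2$. Hence

$$\sum_iq_i(z_i+1/K)\le4|V|.\tag{10}$$

Now take $\boldsymbol z=\boldsymbol\mu$ and $\boldsymbol z'=\boldsymbol\mu+\boldsymbol d$ in (9), and use $d_i\le\theta_i(\varepsilon)+(d_i-\theta_i(\varepsilon))^+$. By (10), the terms $q_i\theta_i(\varepsilon)$ sum to at most $4|V|\varepsilon$. In the remaining terms, $q_i\le p_i^{D,S}$ by (F2). ∎

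### C. Proof of Lemma 3

Write $\theta=\theta_i(\varepsilon)$. Since $d_{t,i}\le1$, the sum is zero if $\theta\ge1$, so assume $\theta<1$.

For $y>0$, let $N(y)$ count the rounds $t\le T$ with $i\in\tau_t$ and $d_{t,i}>y$. In each such round the arm is nice, so (4) gives

$$T_{t-1,i}\le54\,\frac{\mu_i+d_{t,i}}{d_{t,i}^2}\log T\le54\left(\frac{\mu_i}{y^2}+\frac1y\right)\log T.$$

The counters $T_{t-1,i}$ in these rounds are distinct nonnegative integers, so $N(y)$ exceeds the right-hand side by at most $1$. Thus

$$\sum_{t\le T:\ i\in\tau_t}(d_{t,i}-\theta)^+=\int_\theta^1N(y)\,dy\le1+54\left(\frac{\mu_i}{\theta}+\log\frac1\theta\right)\log T.$$

By Definition 3, $\mu_i/\theta\le1/\varepsilon$ and $\log(1/\theta)\le\log(K/\varepsilon)\le\log K+1/\varepsilon-1$. Since $54\log T\ge1$, the lemma follows. ∎

### D. Other Feedback Models and Randomized Oracles

**Feedback.** Theorem 1 remains true if (F2) is replaced by the one-sided form of the smoothness condition of [7]:

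$$r(S;\boldsymbol z)-r(S;\boldsymbol\mu)\le\sum_ip_i^{D,S}(z_i-\mu_i)\quad\text{for all }S\text{ and }\boldsymbol\mu\le\boldsymbol z\le\boldsymbol1.\tag{11}$$

This is the special case $\boldsymbol\zeta=\boldsymbol0$ of [1, Property 1]. The theorem therefore covers every feedback function satisfying that property and (F1).

Only Lemma 2 needs checking. Put $z_i=\mu_i+(d_i-\theta_i(\varepsilon))^+$, so that $0\le\mu_i+d_i-z_i\le\varepsilon(z_i+1/K)$. By (9) and (10), $r(S;\boldsymbol\mu+\boldsymbol d)-r(S;\boldsymbol z)\le4|V|\varepsilon$. Adding (11) gives Lemma 2.

**Oracles.** Suppose the oracle meets its guarantee only on an event $F_t$ that has probability at least $\beta$ given the past. Since rewards are nonnegative,

$$\mathbb E\big[\alpha\beta\, r(S_t^*;\boldsymbol\mu)-r(S_t;\boldsymbol\mu)\big]\le\mathbb E\big[\mathbb I\{F_t\}\Delta_t\big].$$

Inequality (7) holds on $F_t$, and its right-hand side is always nonnegative. Hence (5) also bounds the $(\alpha,\beta)$-approximate regret.

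### E. Distribution-Independent Regret Analysis

Sum (6) over $t$ with one fixed $\varepsilon$, and apply Lemmas 1 and 3 as before. This gives

$$Reg(T)\le4|V|\varepsilon T+54m\left(\frac2\varepsilon+\log K\right)\log T+2m.$$

Taking $\varepsilon=\sqrt{27m\log T/(|V|T)}$ yields, for $T\ge2$,

$$Reg(T)\le42\sqrt{m|V|T\log T}+54m\log K\log T+2m.$$

The corresponding bound in [1, Eq. (41)] is $O\big(\sqrt{m|V|(\log K)T\log T}+m\log(KT)\log T\big)$.
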